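# A characterization of the normalized inverse Gaussian process through the count-min sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian nonparametric count-min sketch (CMS) answers a point query with the posterior distribution of a token's frequency given the hashed data. For power-law streams, Dolera et al. (2021) adopted the normalized inverse Gaussian process (NIGP) prior and called this choice "forced". In this paper, we ask whether there is a theorem behind that word. For a long stream, we count how many continuous real summaries of the sketch are needed, besides the queried counter, to determine the exact posterior. Among regular Poisson–Kingman priors, the answer is zero for the Dirichlet process and one for the 1/2-stable priors, which include the NIGP. For every other prior it diverges with the number of buckets, linearly for all but countably many values of the mass parameter. Under a Pitman–Yor prior with discount other than 0 or 1/2, the posterior of a single query even determines all the counters up to order. In contrast, if the number of buckets is fixed in advance, every power-law exponent is attained by a prior that needs at most one summary.

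## 1 Introduction

A data stream too large to be stored can still be queried once it is compressed into a sketch. The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) hashes tokens into $J$ buckets and keeps one counter per bucket, and a point query asks how often a given token occurred. Cai et al. (2018) gave a Bayesian nonparametric (BNP) answer under the Dirichlet process (DP) prior. Since the DP cannot describe power-law data, Dolera et al. (2021) replaced it with the normalized inverse Gaussian process (NIGP). They regarded this choice as "forced", knowing no other power-law prior with the restriction and finite-dimensional projective properties of the DP. However, every normalized homogeneous completely random measure has the restriction property, and its finite-dimensional laws are those of normalized independent variables. What distinguishes the two priors is that these laws are explicit, and this does not yet amount to a characterization.

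The closest result is Theorem 3 of Beraha et al. (2024): the DP is the only Poisson–Kingman prior whose posterior depends on the sketch through the queried counter alone. For other priors the known formulas are intractable, and one either conditions on less than the whole sketch (Dolera et al., 2023) or replaces the posterior by a surrogate (Beraha et al., 2025). Thus the existing characterization does not separate the NIGP from any other power-law prior.

We ask *how many numbers about the rest of the sketch are needed to answer a point query exactly*. We show that this quantity stays bounded as $J$ grows only for the DP and the 1/2-stable Poisson–Kingman priors. Among regular normalized completely random measures with power-law tails, this leaves exactly the NIGP and its limit, the normalized 1/2-stable process. The conclusion fails if only one value of $J$ is considered.

Our question is related to the classical theory of sufficiency (Koopman, 1936), in which Dynkin (1951) linked location and scale families to exponential polynomials. Mattner (2000) showed that non-normal infinitely divisible laws admit no reduction beyond the order statistic when both location and scale are unknown. Here only a scale is unknown, it is seen only through a query, and a single infinitely divisible law turns out not to be rigid. The Gamma and inverse Gaussian laws also appear in the classification of exact saddlepoint approximations (Daniels, 1980; Blæsild and Jensen, 1985), and we use a saddlepoint expansion in one step.

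Section 2 formulates the question and Section 3 answers it. Section 4 treats three families of examples, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2 Point queries and summaries of a sketch

Let $P$ be a discrete random probability measure on a space of symbols $\mathcal V$, with atoms drawn from a diffuse law $\nu$. Given $P$, the stream $X_1,\ldots,X_m$ and the query $X_0$ are i.i.d. as $P$. Following Beraha et al. (2024), we consider one hash function $h:\mathcal V\to[J]=\{1,\ldots,J\}$, whose cells $B_j=h^{-1}(j)$ satisfy $\nu(B_j)=1/J$.

Let $C_j$ be the number of tokens hashed to bucket $j$, and let $F_m$ be the number of tokens equal to $X_0$. Almost surely, as $m\to\infty$,
$$C_j/m\to p_j=P(B_j),\qquad F_m/m\to V=P(\{X_0\}).$$
We work in this long-stream limit. The sketch is then a point $p$ of the open simplex $\Delta_J$ of positive probability vectors on $[J]$. A point query is answered by the density $\pi_j(v\mid p)$ of $V$ given $p$ and $h(X_0)=j$. Under the DP with mass $\alpha$, the posterior of $V/p_j$ is $\mathrm{Beta}(1,\alpha/J)$, so the other buckets are irrelevant.

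A *summary of dimension $r$* is a continuous map $T:\Delta_J\to\mathbb R^r$ such that, for all $j\in[J]$ and $p,p'\in\Delta_J$,
$$p_j=p'_j\ \text{ and }\ T(p)=T(p')\quad\Longrightarrow\quad\pi_j(\cdot\mid p)=\pi_j(\cdot\mid p').\tag{1}$$
That is, $T(p)$ is computed once, and each query then reads only $T(p)$ and its own counter. Continuity prevents $T$ from interleaving digits, and no condition is placed on how the posterior is recovered from $(p_j,T(p))$. We write $r(J)$ for the least dimension of a summary. Clearly $0\le r(J)\le J-1$.

## 3 Priors with summaries of bounded dimension

### 3.1 Poisson–Kingman priors

Let $\mu$ be a completely random measure with no drift and Lévy intensity $\alpha x^{-1}k(x)\,dx\,\nu(dv)$, where $\alpha>0$ is the mass parameter. Set
$$\psi(\lambda)=\int_0^\infty(1-e^{-\lambda x})\frac{k(x)}x\,dx,$$
and let $f_a$ be the density with Laplace transform $e^{-a\psi}$. The bucket masses $\mu(B_j)$ are i.i.d. with density $f_{\alpha/J}$. A Poisson–Kingman prior (Pitman, 2003) is the law of $P=\mu/\mu(\mathcal V)$ after the law of $\mu$ is reweighted proportionally to $g(\mu(\mathcal V))$, for a positive function $g$. The choice $g=1$ gives the normalized completely random measures.

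We call the prior *regular* if $k$ is positive, left-continuous and locally bounded on $(0,\infty)$, if $k(x)=O(x^{-\varepsilon})$ as $x\to\infty$ for some $\varepsilon\in(0,1)$, and if one of the following holds.

- **R1)** The function $k$ is regularly varying at $0$ with index $-\sigma$, where $\sigma\in(0,1)$, and $g(t)\le C(t^{-b}+t^{\varepsilon'})$ for some $b\ge0$ and $0\le\varepsilon'<\varepsilon$.
- **R2)** The function $k$ is $C^1$ on $[0,\infty)$, with $k(0)>0$ and $k'$ bounded, and $g$ is bounded. In this case we set $\sigma=0$.

Condition R1) gives power-law tails of exponent $1/\sigma$ (Gnedin et al., 2007), while R2) covers priors with the geometric tails of the DP. The usual priors have
$$k(x)=c\,x^{-\sigma}e^{-\tau x},\qquad c>0,\ \tau\ge0.\tag{2}$$
With $\tau>0$ and $g=1$ this is the normalized generalized Gamma process (NGGP), which is the DP for $\sigma=0$ and the NIGP for $\sigma=1/2$. With $\sigma>0$, $\tau=0$ and $g(t)=t^{-\theta}$, $\theta>-\sigma$, it is the Pitman–Yor process. All these priors are regular.

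The next formula is the long-stream counterpart of Theorem 2 of Beraha et al. (2024). It fixes the version of the posterior used in (1). See Appendix A.

**Proposition 1.** *For a regular prior, $a=\alpha/J$ and $0<v<p_j$,*
$$\pi_j(v\mid p)=\frac{a}{p_jZ(p)}\int_0^\infty g(t)\,t^{J-1}k(tv)\,f_a(t(p_j-v))\prod_{i\ne j}f_a(tp_i)\,dt,\tag{3}$$
*where $Z(p)=\int_0^\infty g(t)t^{J-1}\prod_if_a(tp_i)\,dt$ is positive, finite and proportional to the density of $p$. The function (3) is left-continuous in $v$.*

### 3.2 The characterization

The *rank* of a function $E$ on $(-\infty,y_0)$, with $y_0\le\infty$, is the dimension of the span of its translates $E(\cdot+z)$, $z\le0$. Let $d(a)$ be the rank of $y\mapsto\log f_a(e^y)$ on $\mathbb R$, and set $J_0=2+5/\varepsilon$.

We first show that a short summary forces a finite rank. Comparing the posteriors of two buckets near $v=0$ reveals a difference of posterior mean scores. On a sketch with duplicated counters, the Jacobian of these differences is a covariance matrix, and a short summary makes it singular. See Appendix B.

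**Proposition 2.** *For a regular prior, if $J\ge2r(J)+J_0$ then $d(\alpha/J)\le r(J)+3$.*

Many infinitely divisible laws have finite rank. The next proposition shows that this property is almost never shared along a convolution semigroup. Large $J$ corresponds to small $a$. We carry the rank bound from small to large $a$ by proving that $f_a(x)$ is entire in $a$, and then we read off $\psi$ from the large-$a$ asymptotics. See Appendix C.

**Proposition 3.** *For a regular prior, suppose that $\{a>0:d(a)\le q\}$ has an accumulation point in $[0,\infty)$ for some finite $q$. Then $k$ has the form (2) with $\sigma=0$ or $\sigma=1/2$.*

Together these propositions give our main result. See Appendix D.

**Theorem 4.** *Every regular prior falls under exactly one of the following cases.*

*i) If $k(x)=ce^{-\tau x}$, so that the prior is a DP, then $r(J)=0$ for all $J$.*

*ii) If $k(x)=cx^{-1/2}e^{-\tau x}$, then $r(J)=1$ for all $J\ge3$, and $S(p)=\sum_i1/p_i$ is a summary.*

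*iii) For any other $k$, we have $r(J)\to\infty$ as $J\to\infty$. Moreover, if $\alpha$ lies outside a countable set depending only on $k$, then $r(J)>(J-J_0)/2$ for all $J$.*

In particular, no regular prior needs exactly two summaries, or any larger fixed number, for infinitely many $J$.

## 4 Examples

We start with the NIGP, for which $k(x)=(2\pi x)^{-1/2}e^{-x/2}$ and $g=1$. Write $b_\eta(z)=z^{-\eta}K_\eta(z)$, where $K_\eta$ is the Macdonald function, and $a=\alpha/J$. The posterior density of $U=V/p_j$ is
$$\frac{a}{\sqrt{2\pi p_j\,u(1-u)^3}}\;\frac{b_{(J+1)/2}\Big(a\sqrt{S+\frac{u}{p_j(1-u)}}\Big)}{b_{J/2}\big(a\sqrt S\big)},\qquad0<u<1.\tag{4}$$
Equivalently, $U$ is distributed as $tp_jY^2/(a^2+tp_jY^2)$, where $Y$ is standard Gaussian and $t$ is independent of $Y$ with density proportional to $t^{-J/2-1}e^{-(a^2S/t+t)/2}$. See Appendix D. The law of $U$ given $t$ is known (Pitman, 2003), and $S$ already appears in the normalized inverse Gaussian density of Lijoi et al. (2005).

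For $J=1$, (4) is the mixing density of the Binomial mixture in Proposition 2 of Dolera et al. (2021). Their single-hash posterior uses that density in every bucket, with $\alpha/J$ in place of $\alpha$, so its law of $U$ does not depend on the sketch. Under (4), instead, $U\to1$ in probability as the other buckets empty, because $S\to\infty$ drives $t\to\infty$.

For the remaining NGGP and Pitman–Yor priors there are no exceptional values of $\alpha$, and nothing but the order of the other counters can be discarded. See Appendix E.

**Theorem 5.** *Consider a regular prior satisfying (2) with $\sigma\in(0,1)$ and $\sigma\ne1/2$, and let $J\ge2$. If $\pi_j(\cdot\mid p)=\pi_j(\cdot\mid p')$ for a single $j$, then $p'_j=p_j$ and $p'$ is a permutation of $p$. Consequently $r(J)\ge J-2$.*

Finally, Theorem 4 does require $J$ to vary. At one prescribed width, the power-law exponent is unconstrained. See Appendix E.

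**Theorem 6.** *Let $J\ge2$, $\sigma\in(0,1)$ and $\beta=\sigma/(1-\sigma)$. There is a regular normalized completely random measure, satisfying R1) with this $\sigma$, for which $T(p)=\sum_ip_i^{-\beta}$ is a summary at width $J$. Under this prior, $(p_1,\ldots,p_{J-1})$ has density*
$$(J-1)!\,\beta^{J-1}\,T(p)^{-J}\prod_{i=1}^Jp_i^{-\beta-1}.\tag{5}$$

The law (5) is the Concrete distribution of Maddison et al. (2017). These priors have the restriction property, an arbitrary power-law exponent and an elementary likelihood for that exponent. They also show that the exceptional set in Theorem 4 can be nonempty.

## 5 Discussion

The NIGP is indeed forced, in a precise sense. Apart from its stable limit, it is the only regular normalized completely random measure with power-law tails whose point queries can be answered from a bounded number of summaries at every width. It is not forced if the prior may be designed for one width.

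Our results concern exact posteriors, one hash function and the long-stream limit, and they do not exclude accurate approximations under other priors. We do not know whether $d(a)$ can be finite for two values of $a$ outside cases i) and ii). If it cannot, Proposition 2 gives the linear bound of Theorem 4 for every $\alpha$ and all but at most one $J$.

## Appendix A. Bucket densities, and proof of Proposition 1

Constants $c,C>0$ may change from line to line. We use standard facts on regular variation from Chapter 1 of Bingham et al. (1987).

Under R1), for fixed $\lambda\ge0$ and large $|\xi|$,
$$c\,k(1/|\xi|)\le\operatorname{Re}\psi(\lambda+i\xi)\le|\psi(\lambda+i\xi)|\le C\,k(1/|\xi|).\tag{6}$$
The lower bound comes from integrating over $[1/|\xi|,2/|\xi|]$. The upper bound follows from $|1-e^{-\zeta x}|\le\min(2,|\zeta|x)$ and Karamata's theorem.

Under R2), integration by parts gives $\zeta\psi'(\zeta)=k(0)+\int_0^\infty e^{-\zeta x}k'(x)dx$. Hence
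$$\psi'(\zeta)\sim k(0)/\zeta,\qquad\psi(\zeta)\sim k(0)\log|\zeta|\tag{7}$$
as $\zeta\to\infty$ along the positive axis or along a line $\operatorname{Re}\zeta=\lambda>0$.

**Lemma 7.** *For a regular prior the following hold.*

*i) Each $f_a$ is positive and $C^1$ on $(0,\infty)$, and*
$$xf_a(x)=a\int_0^xk(y)f_a(x-y)\,dy.\tag{8}$$

*ii) For fixed $a$, we have $xf_a(x)\le C\min(x^\delta,x^{-\varepsilon})$ and $x^2|f_a'(x)|\le C(1+x^2)$. Here $\delta>0$, and under R1) it can be taken arbitrarily large.*

*iii) For each $x>0$, $f_a(x)/a\to k(x)/x$ as $a\to0$.*

*iv) For each $x>0$, the map $a\mapsto f_a(x)$ is real-analytic on $(0,\infty)$.*

*Proof.* The Lévy measure is infinite and absolutely continuous, so $f_a$ exists (Sato, 1999, Theorem 27.7). Differentiating its Laplace transform gives (8) almost everywhere. Let $W$ have density $f_a$.

Under R1), (6) shows that $f_a$ is smooth on $\mathbb R$ with bounded derivatives. It vanishes on $(-\infty,0]$, so it is flat at $0$. Both sides of (8) are continuous, and the right side is bounded.

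Under R2), take the continuous version of $f_a$ defined by (8). Then $(xf_a)'=a(k(0)f_a+k'*f_a)$ is continuous and bounded in modulus by $C(f_a+1)$. Also
$$xf_a(x)\le C\Pr[W\le x]\le Ce^{-a\psi(1/x)}\le C\min(x^\delta,1)$$
by (7). These two bounds give the bound on $f_a'$.

In both cases $xf_a(x)$ is bounded. Splitting (8) at $y=x/2$ then gives, for large $x$,
$$xf_a(x)\le Cx^{-1}\int_0^{x/2}k(y)\,dy+C\sup_{y\ge x/2}k(y)\le Cx^{-\varepsilon}.$$
Since there is no drift, $\Pr[W<x]>0$ for all $x>0$, so (8) gives positivity. This proves i) and ii).

For iii), fix $x$, and let $M_n$ be the maximum of $f_a$ on $[(1+2^{-n})x/4,\,x]$. Apply (8) at a point of this interval and split the integral at $y=2^{-n-3}x$. Since $k$ is integrable on $(0,x]$ and $k(y)\le C/y$ there,
$$M_n\le Ca(M_{n+1}+2^n),$$
with $C$ independent of $a$ and $n$. For fixed $a$ the sequence $M_n$ is bounded, so iteration gives $M_0\le2Ca$ when $4Ca\le1$. Therefore
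$$\frac{xf_a(x)}a=\int_0^{x/2}k(x-w)f_a(w)\,dw+O(a).$$
This tends to $k(x)$, because $W\to0$ in probability and $k$ is left-continuous.

For iv), the Fourier transform of $xe^{-x}f_a(x)$ is $a\psi'(1+i\xi)e^{-a\psi(1+i\xi)}$. By (6) or (7), for $a$ in a small complex disc around $a_0>0$ and large $|\xi|$, we have $\operatorname{Re}(a\psi)\ge a_0\operatorname{Re}\psi/2$. Under R1) use $|\psi'(1+i\xi)|\le\psi'(1)$, and under R2) use (7). In both cases the inversion integral converges absolutely and uniformly on the disc, so it is holomorphic in $a$. ∎

*Proof of Proposition 1.* Let $w_i=\mu(B_i)$, $t=\sum_iw_i$ and $x=\mu(\{X_0\})$. By the Mecke formula for the Poisson process of jumps, the density of $(w,x)$ on the event $h(X_0)=j$ is proportional to
$$g(t)\,\frac xt\,\frac{ak(x)}x\,f_a(w_j-x)\prod_{i\ne j}f_a(w_i).$$
Substitute $w=tp$ and $x=tv$, with Jacobian $t^J$, and integrate over $t$. By (8), the integral of the result over $v$ is $p_jZ(p)$, which gives (3). Finiteness follows from Lemma 7 ii), and left-continuity follows by dominated convergence. ∎

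## Appendix B. Rank, and proof of Proposition 2

A function $E$ on $(-\infty,y_0)$ has rank at most $q$ if and only if
$$\det\big[E(y_i+z_j)\big]_{i,j=1}^{q+1}=0\quad\text{for all }y_i<y_0,\ z_j\le0.\tag{9}$$
Hence a rank bound passes to pointwise limits. Rank is subadditive, and it does not increase under translation, restriction or multiplication by a constant.

We also use the classical Levi-Civita argument: *a left-continuous function of finite rank is an exponential polynomial*, that is, a finite sum of terms $cy^ne^{\zeta y}$ with $c,\zeta\in\mathbb C$. Indeed, the translations by $z\le0$ form a semigroup of linear maps on the finite-dimensional span of the translates. Left-continuity makes this semigroup continuous at $0$, so it equals $e^{zA}$ for some matrix $A$.

*Proof of Proposition 2.* Let $T$ be a summary of dimension $r=r(J)$. Put $f=f_{\alpha/J}$ and $n=r+2$, so that $J>2n$. Fix $x\in(0,\infty)^n$ with $\sum_ix_i<1/2$, and set $s=(1-2\sum_ix_i)/(J-2n)$. For $w\in(0,\infty)^n$ with $\sum_iw_i=\sum_ix_i$, define
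$$p(w)=(x,w,s,\ldots,s)\in\Delta_J.$$
Let $\kappa_v(t)=k(tv)/k(v)$ and $\kappa_0(t)=t^{-\sigma}$. With $s$ held fixed, put
$$G_v(x,w)=\int_0^\infty g(t)t^{J-1}\kappa_v(t)f(ts)^{J-2n}\prod_{i=1}^nf(tx_i)f(tw_i)\,dt.$$
Write $e_j$ for the coordinate vectors. By (3), for $j<n$ and small $v$,
$$\frac{x_j\,\pi_j(v\mid p(w))}{x_n\,\pi_n(v\mid p(w))}=\frac{G_v(x-ve_j,w)}{G_v(x-ve_n,w)}.\tag{10}$$

As $v\to0$, we have $\kappa_v\to\kappa_0$ pointwise. For small $v$ and all $t$, we have $\kappa_v(t)\le C$ under R2). Under R1) we have $\kappa_v(t)\le C(1+1/t)$, by Potter's bounds and the boundedness of $k$ away from $0$. By Lemma 7 ii), the integrand of $G_v$ and its derivatives $\partial_{x_j}$, $\partial_{w_i}$, $\partial_{x_j}\partial_{w_i}$ are bounded, locally uniformly in $(x,w)$, by
$$C\,t^{-1}g(t)\kappa_v(t)(1+t^2)^2\min(t^\delta,t^{-\varepsilon})^{J-2}.$$
This has an integrable majorant independent of $v$. At infinity we use $\varepsilon(J-2)\ge5$, and at zero under R1) we take $\delta$ large.

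We may therefore take logarithms in (10), divide by $-v$ and let $v\to0$. The limit is
$$\Phi_j(w)=(\partial_{x_j}-\partial_{x_n})\log G_0(x,w)=\mathbb E_w[u_j(t)],\qquad u_j(t)=t\frac{f'(tx_j)}{f(tx_j)}-t\frac{f'(tx_n)}{f(tx_n)},$$
where $\mathbb E_w$ refers to the density proportional to the integrand of $G_0(x,w)$. By (1), (10) and left-continuity in $v$, the value $T(p(w))$ determines $\Phi(w)=(\Phi_1,\ldots,\Phi_{n-1})(w)$.

The map $\Phi$ is $C^1$, and at $w=x$,
$$(\partial_{w_i}-\partial_{w_n})\Phi_j=\operatorname{Cov}_x(u_i,u_j),\qquad i,j<n.$$
Suppose this matrix is nonsingular. Then $\Phi$ is injective near $x$ on the $(r+1)$-dimensional set of admissible $w$. So $w\mapsto T(p(w))$ is a continuous injection of an open subset of $\mathbb R^{r+1}$ into $\mathbb R^r$, which contradicts invariance of domain. Hence the matrix is singular, and a nontrivial linear combination of the $u_j$ is constant on $(0,\infty)$.

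Let $E(y)=\log f(e^y)$, so that $tf'(tx_j)/f(tx_j)=E'(\log t+\log x_j)/x_j$. We have shown that the $n$ translates $E'(\cdot+\log x_j)$ are linearly dependent modulo constants. A common translation removes the restriction $\sum_ix_i<1/2$. Thus the translates of $E'$ span a space of dimension at most $r+2$. This space contains $E(\cdot+z)-E=\int_0^zE'(\cdot+u)\,du$ for every $z$, so $E$ has rank at most $r+3$. ∎

## Appendix C. Stable densities, and proof of Proposition 3

For $\sigma\in(0,1)$, let $s_\sigma$ be the density with Laplace transform $e^{-\lambda^\sigma}$, and let
$$H_\sigma(z)=\frac1\pi\sum_{n\ge1}\frac{\Gamma(n\sigma+1)\sin(\pi n\sigma)}{n!}(-z)^{n-1}.$$
The series for stable densities (Feller, 1971, Section XVII.6) give two facts. First, $s_\sigma(x)=x^{-1-\sigma}H_\sigma(x^{-\sigma})$. Second, for $\sigma>1/2$ the restriction of $H_\sigma$ to $\mathbb R$ is a stable density of index $1/\sigma$. Note that $H_\sigma(0)>0$.

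**Lemma 8.** *If $\sigma\ne1/2$, then $H_\sigma$ has a complex zero.*

*Proof.* By Stirling's formula, $H_\sigma$ is entire of order $1/(1-\sigma)$. If it has no zero, Hadamard's theorem gives $H_\sigma=e^Q$ for a real polynomial $Q$ of degree $1/(1-\sigma)$. For $\sigma<1/2$ this number is not an integer. For $\sigma>1/2$, a probability density $e^Q$ has finite variance, whereas a stable law of index $1/\sigma<2$ does not. ∎

*Proof of Proposition 3.*

**Step 1: $d(a)\le q+2$ for every $a>0$.** Suppose first that the accumulation point is positive. The determinants (9) for $\log f_a(e^y)$ are real-analytic in $a$ by Lemma 7 iv), so they vanish identically.

Suppose now that the accumulation point is $0$. Along a sequence $a\to0$, the functions $\log(f_a(e^y)/a)$ have rank at most $q+1$. By Lemma 7 iii), $E_0(y)=\log k(e^y)$ has finite rank, so it is an exponential polynomial.

The functions $z\mapsto E_0(y+z)-E_0(y)$ lie in a fixed finite-dimensional space of entire functions. As $y\to-\infty$ they converge pointwise on $\mathbb R$ to $-\sigma z$, and hence locally uniformly on $\mathbb C$. Fix $\gamma\in(\sigma,1)$. It follows that $k$ extends holomorphically to the sector $|\arg x|<1$, where for every $R$
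$$|k(x)|\le C_R\,k(|x|)\le C_R'\,|x|^{-\gamma},\qquad|x|\le R.$$

The tail $\Lambda(x)=\int_x^\infty k(y)\,dy/y$ extends to the same sector. Integration along arcs gives $|\Lambda(x)|\le C_R''|x|^{-\gamma}$ for $|x|\le R$. The convolution powers of $\Lambda$, taken along rays, are therefore holomorphic and satisfy
$$|\Lambda^{*n}(x)|\le\frac{(C_R''\,\Gamma(1-\gamma))^n\,|x|^{n(1-\gamma)-1}}{\Gamma(n(1-\gamma))}.$$
Cauchy's estimate gives $|(\Lambda^{*n})^{(n)}|\le n!\,C^n/\Gamma(n(1-\gamma))$ on each compact subset of $(0,\infty)$. So the series in
$$f_a(x)=\sum_{n\ge1}\frac{(-a)^n}{n!}(\Lambda^{*n})^{(n)}(x)\tag{11}$$
converges locally uniformly in $(a,x)\in\mathbb C\times(0,\infty)$.

To verify (11) for $a>0$, fix $\gamma'\in(\gamma,1)$. If $U_1,U_2,\ldots$ are independent and uniform on $[-1,1]$, then $\sum_nn^{-1/\gamma'}U_n$ has a compactly supported density with Fourier transform $O(e^{-c|\xi|^{\gamma'}})$. Let $\varphi_0$ be a translated and dilated copy of this density, supported in $(0,\infty)$, and put $\varphi(x)=e^{-x}\varphi_0(x)$. With $\zeta=1+i\xi$, Parseval's identity gives
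$$\int f_a\varphi=\frac1{2\pi}\int_{\mathbb R}e^{-a\psi(\zeta)}\Big(\int e^{\zeta x}\varphi(x)\,dx\Big)d\xi.$$
Since $|\psi(\zeta)|\le C|\zeta|^\gamma$, we may expand the exponential and integrate term by term. The term $n=0$ is $\varphi(0)=0$. Since $\psi(\zeta)/\zeta$ is the Laplace transform of $\Lambda$, the coefficient of $(-a)^n/n!$ for $n\ge1$ is
$$(-1)^n\int\Lambda^{*n}\varphi^{(n)}=\int(\Lambda^{*n})^{(n)}\varphi.$$
Letting $\varphi_0$ concentrate at a point proves (11).

Thus $f_a(x)/a$ is entire in $a$. It is positive on $[0,\infty)$, its value at $0$ being $k(x)/x$. The determinants (9) of size $q+2$ for $\log(f_a(e^y)/a)$ are therefore analytic on a neighbourhood of $[0,\infty)$. They vanish along a sequence tending to $0$, so they vanish identically. Adding back $\log a$ gives $d(a)\le q+2$.

**Step 2: $k$ has the form (2).** For $0<x<\psi'(0+)$, define $\lambda>0$ by $\psi'(\lambda)=x$, and put $I(x)=\psi(\lambda)-\lambda x$. Then $I'(x)=-\lambda$ and $I''(x)=-1/\psi''(\lambda)$.

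The densities $w\mapsto e^{a\psi(\lambda)-\lambda w}f_a(w)$ form a convolution semigroup with mean $ax$ and variance $a/I''(x)$. By (6) or (7), there is $a_0$, independent of $\lambda$, at which the characteristic function is integrable. The local limit theorem for densities (Feller, 1971, Section XV.5) then shows that, as $a\to\infty$ through multiples of $a_0$,
$$\log f_a(ax)=-aI(x)-\tfrac12\log(2\pi a)+\tfrac12\log I''(x)+o(1).\tag{12}$$

Regard each term as a function of $y=\log x$. By Step 1 the left side has bounded rank. Dividing by $a$ and passing to the limit shows that $I(e^y)$ has finite rank. Moving the first two terms on the right to the left and passing to the limit again shows that $\log I''(e^y)$ has finite rank. Both functions are thus exponential polynomials.

Consequently $I''(e^y)=e^{-2y}(\partial_y^2-\partial_y)I(e^y)$ extends to an entire function of exponential type, which is also the exponential of an entire function. By Hadamard's theorem, $I''(x)=cx^{-\eta}$ for some real $\eta$. That is, $-c\,\psi''=(\psi')^\eta$, so $\psi'$ is an exponential or a power of an affine function.

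By Karamata's theorem, $\psi'$ is regularly varying at infinity with index $\sigma-1$. Hence $\psi'(\lambda)=c(\lambda+\tau)^{\sigma-1}$, and $\tau\ge0$ because $\psi'$ is finite on $(0,\infty)$. Since $\psi'$ is the Laplace transform of $k$, this is (2).

**Step 3: $\sigma\in\{0,1/2\}$.** If $\sigma>0$, then $f_a(x)=c_1e^{-\tau x}s_\sigma(c_2x)$ for constants $c_1,c_2>0$ depending on $a$. By Step 1, $\log s_\sigma(e^y)$ is an exponential polynomial. Hence $H_\sigma(e^{-\sigma y})\ne0$ for all $y\in\mathbb C$. Since also $H_\sigma(0)\ne0$, Lemma 8 gives $\sigma=1/2$. ∎

## Appendix D. Proof of Theorem 4, and proof of Equation (4)

*Proof of Theorem 4.* In case i), $f_a$ is a Gamma density with shape $ac$, and (3) is proportional to $(p_j-v)^{ac-1}$. So $r(J)=0$.

In case ii), $f_a(x)\propto x^{-3/2}e^{-A/x-\tau x}$ with $A=\pi a^2c^2$. The factor $\prod_ip_i^{-3/2}$ cancels in (3), leaving
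$$\pi_j(v\mid p)=\frac{ac\,p_j^{1/2}}{v^{1/2}(p_j-v)^{3/2}}\;\mathbb E\Big[t^{-1/2}\exp\Big(-\frac{Av}{tp_j(p_j-v)}\Big)\Big],\tag{13}$$
where $t$ has density proportional to $g(t)t^{-J/2-1}e^{-AS/t-\tau t}$. Thus $S$ is a summary.

As $v\to0$, $v^{1/2}\pi_j(v\mid p)$ tends to $ac\,\mathbb E[t^{-1/2}]/p_j$. The derivative of $\mathbb E[t^{-1/2}]$ in $S$ is $-A\operatorname{Cov}(t^{-1/2},t^{-1})<0$. For $J\ge3$ one can vary $S$ with $p_j$ fixed, so $r(J)\ne0$.

In case iii), suppose that $r(J)\le r$ for infinitely many $J$. By Proposition 2, the set $\{a:d(a)\le r+3\}$ accumulates at $0$, which contradicts Proposition 3. Hence $r(J)\to\infty$.

Proposition 3 also shows that each set $\{a:d(a)\le q\}$ is countable. So $\mathcal A=\{Ja:J\ge1,\ d(a)<\infty\}$ is countable, and it depends only on $k$. If $\alpha\notin\mathcal A$, then $d(\alpha/J)=\infty$ for every $J$, and Proposition 2 gives $J<2r(J)+J_0$. ∎

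*Proof of Equation (4).* In (13), take $c=(2\pi)^{-1/2}$, $\tau=1/2$, $g=1$ and $v=p_ju$. Given $t$, the density of $U$ is
$$\frac a{\sqrt{2\pi tp_j\,u(1-u)^3}}\exp\Big(-\frac{a^2u}{2tp_j(1-u)}\Big),$$
which is the density of $tp_jY^2/(a^2+tp_jY^2)$. Now average over $t$, using
$$\int_0^\infty t^{-\eta-1}e^{-(z^2/t+t)/2}\,dt=2b_\eta(z).\qquad∎$$

## Appendix E. Proof of Theorem 5, and proof of Theorem 6

*Proof of Theorem 5.* The support of the posterior gives $p_j=p_j'$. In (3) the exponential factors multiply to $e^{-\tau t}$. After rescaling $t$, we obtain
$$\pi_j(v\mid p)=v^{-\sigma}\int_0^\infty D_p(t)\,s_\sigma(t(p_j-v))\,dt,\qquad D_p(t)=c(p)\,\tilde g(t)\,t^{J-1-\sigma}\prod_{i\ne j}s_\sigma(tp_i).$$
Here $c(p)>0$, and $\tilde g$ is a rescaled copy of $g(t)e^{-\tau t}$ that does not depend on $p$. We have $\int D_p(t)\,dt/t<\infty$, by the bound on $g$ and because $s_\sigma$ is flat at $0$ and $O(x^{-1-\sigma})$ at infinity.

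Let $D=D_p-D_{p'}$ and $\phi(y)=e^ys_\sigma(e^y)$. Equality of the posteriors says that
$$L(y)=\int_{\mathbb R}D(e^u)\,\phi(u+y)\,du$$
vanishes for $y<\log p_j$. The Fourier transform of $\phi$ is $\Gamma(1-i\xi/\sigma)/\Gamma(1-i\xi)$, which decays exponentially and has no real zero. By the decay, $L$ is real-analytic, so $L\equiv0$. By the absence of zeros, $D=0$ almost everywhere.

It follows that the entire functions $\prod_{i\ne j}H_\sigma(zp_i^{-\sigma})$ and $\prod_{i\ne j}H_\sigma(z(p_i')^{-\sigma})$ are proportional. By Lemma 8, $H_\sigma$ has a zero of least modulus $R>0$. The least modulus of a zero of the first product is $R\min_{i\ne j}p_i^\sigma$, and similarly for the second. Hence $\min_{i\ne j}p_i=\min_{i\ne j}p_i'$. Cancelling the corresponding factor and repeating shows that $p'$ is a permutation of $p$.

Any summary is therefore injective on $\{p\in\Delta_J:p_1=1/2,\ p_2<\cdots<p_J\}$. This set is open in an affine space of dimension $J-2$, so invariance of domain gives $r(J)\ge J-2$. ∎

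*Proof of Theorem 6.* Let $W$ have the Fréchet law $\Pr[W\le x]=e^{-x^{-\beta}}$. This law is self-decomposable for every $\beta>0$ (Bosch and Simon, 2013), and its support starts at $0$. So its Laplace exponent $\psi$ has no drift, and its Lévy density is $k(x)/x$ with $k$ nonincreasing. Take $k$ left-continuous, $g=1$ and $\alpha=J$. The bucket masses then have density
$$f_1(x)=\beta x^{-\beta-1}e^{-x^{-\beta}}.$$

We check regularity. By de Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9), the relation $-\log\Pr[W\le x]=x^{-\beta}$ implies $\psi(\lambda)\sim c\lambda^{\beta/(1+\beta)}=c\lambda^\sigma$ as $\lambda\to\infty$. Since $\psi'$ and $k$ are monotone, the monotone density theorem and Karamata's Tauberian theorem give $k(x)\sim c'x^{-\sigma}$ as $x\to0$.

The moment $\mathbb E[W^\eta]$, for $\eta>0$, is finite exactly when $\eta<\beta$. The same therefore holds for $\int_1^\infty x^{\eta-1}k(x)\,dx$ (Sato, 1999, Theorem 25.3). By monotonicity, $k$ is everywhere positive, and $k(x)=O(x^{-\varepsilon})$ for any $0<\varepsilon<\min(\beta,1)$. Thus the prior is regular and satisfies R1).

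Finally, insert $f_1$ in (3). After the factor $\prod_ip_i^{-\beta-1}$ cancels, the buckets $i\ne j$ enter only through $T(p)-p_j^{-\beta}$. So $T$ is a summary. The density of $p$ is
$$Z(p)=\beta^J\prod_ip_i^{-\beta-1}\int_0^\infty t^{-J\beta-1}e^{-T(p)t^{-\beta}}\,dt,$$
which equals (5). ∎
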